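# The Limits of Randomizing Envy-Cycle Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how close to ex-ante proportionality one can get by randomizing the Envy-Cycle-Elimination (ECE) algorithm. The $n$ agents have additive valuations and a common ranking of the goods, which are allocated from best to worst. Garg and Sharma achieved exact proportionality for two agents, and ruled it out for three agents for *two-phase-online* randomizations that resolve all envy cycles before each good.

We show that the optimal approximation factor for this class tends to $2/3$ as $n\to\infty$. The same holds for online randomizations, even if they may postpone resolving cycles. We then show that for every $n\ge3$, no randomization whatsoever beats the factor $5n/(6n-2)$, because there are instances where the same agent falls short in every execution. In particular, postponing cycles does not restore ex-ante proportionality, which answers a question of Garg and Sharma.

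## 1 Introduction

Suppose $m$ indivisible goods must be divided among $n$ agents. An allocation is *proportional* (PROP) if each agent gets at least a $1/n$ fraction of her value for all the goods. Such an allocation need not exist, but a lottery can be proportional in expectation. Work on *best-of-both-worlds* fairness [1, 2] looks for lotteries that are fair in expectation (ex ante) and whose outcomes are all approximately fair (ex post).

The Envy-Cycle-Elimination algorithm [11] is a natural starting point. It hands out goods one at a time to agents whom nobody envies, and it rotates bundles along cycles of envy. On *ordered* instances, where all agents rank the goods alike and the best goods come first, its output is EFX and $2/3$-MMS [4, 12]. A standard reduction [5] then gives Epistemic EFX and $2/3$-MMS on all additive instances [4, 6]. These guarantees hold whichever agents and cycles are chosen, so the choices can be randomized for free.

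Feldman et al. [9] randomized a version of ECE to get ex-ante $1/2$-envy-freeness. Babaioff, Ezra and Feige [2, Appendix D] randomized it to get ex-ante $1/2$-PROP. Both algorithms assign one good to each agent at random and then continue with ECE.

Garg and Sharma [10] asked whether exact ex-ante PROP is attainable on ordered instances. For two agents they showed that it is. For three agents they gave a counterexample under two restrictions:

1. The algorithm is *two-phase-online*: it assigns the first $n$ goods without looking at the rest.
2. The algorithm is what we call *eager*: it resolves all envy cycles before allocating a good.

They suggested that dropping the second restriction might avoid the impossibility. Their work also leaves open how large the loss must be.

Methods other than ECE give exact ex-ante PROP with ex-post $1/2$-MMS [2], and, for three agents, with Epistemic EFX and $9/10$-MMS [3]. A black-box transformation of Feige [8] adds ex-ante $1/4$-PROP to any $2/3$-MMS algorithm. Celine and Suksompong [7] study how the choices in ECE affect welfare. For ECE with three or more agents, we know of no ex-ante factor above $1/2$, and of no impossibility beyond that of [10].

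### 1.1 Our Contribution

In Section 3, we show that assigning the first $n$ goods at random and always resolving a *shortest* envy cycle is ex-ante $\frac{2n-1}{3n-2}$-PROP on ordered instances. This factor exceeds $2/3$. The algorithm is eager and *online*, meaning that it never looks at future goods.

In Section 4, we show that $2/3$ is asymptotically optimal in two classes. No eager two-phase-online randomization (the class of [10]) beats $2/3+O(n^{-1/4})$. Neither does any online randomization, eager or not.

In Section 5, we drop both restrictions. For every $n\ge3$, we construct ordered instances with $6n-2$ goods. Agent 1 values these goods almost equally, yet she gets exactly five of them in every execution. Hence no randomization beats $5n/(6n-2)$, which is $15/16$ for three agents and tends to $5/6$. If the goods come in an arbitrary prescribed order, no positive factor is possible for any $n\ge3$.

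**Table 1.** The best ex-ante PROP factor on ordered instances as $n\to\infty$.

| Randomizations of ECE | Achievable | Cannot be exceeded |
|---|---|---|
| Eager and two-phase-online | $2/3$ | $2/3$ |
| Online | $2/3$ | $2/3$ |
| All | $2/3$ | $5/6$ |

## 2 Preliminaries

### 2.1 Instances and Notions of Fairness

The agents are $[n]=\{1,\dots,n\}$, where $n\ge2$, and the goods are $M=[m]$. Agent $i$ has a nonnegative additive valuation $v_i$. In an allocation $A$, agent $i$ *envies* agent $j$, or the bundle $A_j$, if $v_i(A_i)<v_i(A_j)$.

Let $\mathrm{PROP}_i=v_i(M)/n$. A random allocation is *ex-ante $\alpha$-PROP* if $\mathrm E(v_i(A_i))\ge\alpha\,\mathrm{PROP}_i$ for all $i$.

An allocation is *EFX* for agent $i$ if her envy of any bundle disappears when any good she values positively is removed from it. It is *Epistemic EFX* if, for each $i$, the goods outside $A_i$ can be redistributed among the other agents to make it EFX for $i$. It is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\max_X\min_j v_i(X_j)$ for all $i$, where $X$ ranges over partitions of $M$ into $n$ bundles.

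### 2.2 The Envy Cycle Elimination Algorithm

An *envy cycle* is a cyclic sequence of distinct agents in which each envies the next. *Resolving* it gives each of them the next agent's bundle.

**Definition 1 (execution).** An execution of ECE starts with empty bundles and allocates all the goods using two kinds of moves:

- Resolve an envy cycle.
- Add the lowest-numbered unallocated good to a bundle that nobody envies.

Cycles may also be resolved after the last good. The execution is *eager* if goods are added only when there is no envy cycle.

An instance is *ordered* if $v_i(1)\ge\dots\ge v_i(m)$ for every $i$.

**Definition 2 (randomization).** A randomization of ECE maps each ordered instance to a distribution over executions.

- It is *eager* if it uses only eager executions.
- It is *two-phase-online* if the distribution of the assignment of the first $n$ goods depends only on $n$, $m$, and the values of those goods.
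- It is *online* if, for every $t$, the distribution of the moves up to and including the allocation of good $t$ depends only on $n$, $m$, and the values of goods $1,\dots,t$.

Every online randomization is two-phase-online. The two-agent algorithm of [10] is eager and online.

**Observation 1.** In every execution:

1. An agent's value for her own bundle never decreases.
2. If $g$ is the good most recently added to a current bundle $B$, then $v_i(B)\le v_i(A_i)+v_i(g)$ for every $i$.
3. If the instance is ordered, every envy cycle contains an agent who holds at least two goods.
4. If all values are positive, the first $n$ goods go to distinct bundles.

*Proof.* Part 1 is immediate. Part 2 follows from it, since $B\setminus\{g\}$ was unenvied when $g$ was added. For part 3, all agents weakly agree on a ranking of the bundles of size at most one. For part 4, an agent with no goods envies every nonempty bundle. ∎

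### 2.3 Ordered Instances

We use the following known results only for ex-post guarantees and for extending our algorithm to general instances.

**Lemma 2** ([4, 5, 6]; see also [10]).

1. On an ordered instance, every eager execution outputs an EFX and $2/3$-MMS allocation.
2. Let $\widehat{\mathcal I}$ be the ordered instance obtained from $\mathcal I$ by sorting each agent's values. Any allocation $\widehat A$ for $\widehat{\mathcal I}$ can be converted in polynomial time to an allocation $A$ for $\mathcal I$ with $v_i(A_i)\ge\widehat v_i(\widehat A_i)$ for all $i$. If $\widehat A$ is EFX, then $A$ is Epistemic EFX.

## 3 Dividing Goods Among Any Number of Agents

### 3.1 Ordered Instances

By adding worthless goods, we may assume $m\ge n$. Set $v_i(t)=0$ for $t>m$. Starting with a random assignment is a standard idea [2, 8, 9]. The improvement to $2/3$ comes from the choice of cycles.

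**Algorithm 1.**

1. Pick $s\in\{0,\dots,n-1\}$ uniformly at random. For each $k\in[n]$, give good $k$ to the agent congruent to $k+s$ modulo $n$. From now on, $B_k$ denotes the bundle that contains good $k$.
2. For $t=n+1,\dots,m$:
   - While there is an envy cycle, resolve a shortest one, breaking ties by a fixed rule.
   - Add good $t$ to the unenvied bundle $B_k$ with the largest index $k$.

Step 1 is a legal start of an eager execution, since empty bundles are unenvied and no cycle arises by Observation 1(3). So the algorithm is an eager online randomization. It runs in polynomial time: each resolution reduces the number of envy edges, and each good creates at most $n-1$ new ones [11].

Fix an agent $i$. For each $k\in[n]$, she starts with good $k$ in exactly one of the $n$ equally likely runs. Let $u_k$ be her final value in that run. By Observation 1(1), $u_k\ge v_i(k)$. Call a bundle *large* if it has at least two goods.

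**Lemma 3.** For every $j\in[n]$, we have $u_{n+1-j}\ge2v_i(n+j)$.

*Proof.* Suppose not. Then $n+j\le m$, and in the run where $i$ starts with good $n+1-j$, her value is always below $2v_i(n+j)$. Consider this run up to and including the allocation of good $n+j$. During this period, every large bundle is worth at least $2v_i(n+j)$ to her. So she never holds a large bundle, and she envies all of them.

We first show that $i$ is never on a resolved cycle. Such a cycle would contain the holder $h$ of a large bundle, by Observation 1(3). Since $i$ envies $h$ and the cycle is a shortest one, $h$ must directly follow $i$ on it. Then $i$ would receive a large bundle, a contradiction. Hence $i$ holds $B_{n+1-j}$ throughout the period.

Next, we show by induction on $r\in[j]$ that good $n+r$ is added to $B_{n+1-r}$. When this good is allocated, the singletons are $B_1,\dots,B_{n+1-r}$. There is no envy cycle, so some bundle is unenvied. It must be a singleton, because $i$ envies all large bundles. Every agent values that singleton at least as much as $B_{n+1-r}$, so $B_{n+1-r}$ is unenvied too. It has the largest index among the unenvied bundles, so it gets the good.

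Taking $r=j$ gives agent $i$ a large bundle, a contradiction. ∎

Let $U=\sum_{k=1}^n u_k$ and $S=\sum_{j=1}^{n-1}v_i(n+j)$.

**Lemma 4.** $v_i(M)\le U+S$.

*Proof.* Consider the final bundles $B_1,\dots,B_n$ of a run in which $i$ gets the value $u=\min_k u_k$.

If $i$ holds $B_k$, then $v_i(B_k)=u\le u_k$. If $B_k$ is a singleton, then $v_i(B_k)=v_i(k)\le u_k$. Otherwise, let $g_k$ be the last good added to $B_k$. By Observation 1(2),
$$v_i(B_k)\le u+v_i(g_k)\le u_k+v_i(g_k).$$

There are at most $n-1$ such goods $g_k$. They are distinct and numbered above $n$, so their total value is at most $S$. Summing over $k$ completes the proof. ∎

**Theorem 5.** On ordered instances, Algorithm 1 is ex-ante $\frac{2n-1}{3n-2}$-PROP, ex-post EFX, and ex-post $2/3$-MMS.

*Proof.* Lemma 3 gives $u_2+\dots+u_n\ge2S$. Also, $u_1\ge v_i(1)\ge S/(n-1)$. Hence $S\le\frac{n-1}{2n-1}U$, and Lemma 4 gives $v_i(M)\le\frac{3n-2}{2n-1}U$. Agent $i$'s expected value is $U/n$, which proves the ex-ante claim. The ex-post claims follow from Lemma 2(1). ∎

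### 3.2 Extending Beyond Ordered Instances

Sorting an agent's values changes neither her proportional share nor her maximin share. So Lemma 2(2) and Theorem 5 give the following.

**Corollary 6.** For every additive instance, one can compute in polynomial time a lottery over at most $n$ allocations that is ex-ante $\frac{2n-1}{3n-2}$-PROP, ex-post Epistemic EFX, and ex-post $2/3$-MMS.

## 4 Hard Inputs for Natural Randomizations

We give two families of instances. Each has a small group of *victims* whose proportional share is close to 3. Most victims are forced to take bundles worth about 2, which we call *traps*. One other victim, the *guard*, envies all the traps and is herself envied by almost everyone. This keeps the remaining goods away from the traps.

Throughout this section, $n$ is sufficiently large and
$$\delta=n^{-1/4},\qquad K=\lceil n^{3/4}\rceil,\qquad \ell=\lceil n^{1/2}\rceil,\qquad p=K-\ell,\qquad \varepsilon=n^{-2}.$$
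There will be $K$ victims and $p$ traps. Note that $K/n$, $\ell/K$ and $(1-K/n)^{\ell-1}$ are all $O(\delta)$.

### 4.1 Blocking a Group of Agents

**Lemma 7.** Suppose that at some moment of an execution, the allocation is $A$, there are $q$ goods left, and the following hold:

1. There is no envy cycle.
2. $v_i(A_i)+v_i(g)\ge v_i(A_j)$ for all agents $i,j$ and all remaining goods $g$.
3. Some agent $h$ is envied by at least $q$ agents.

Then every agent $j$ whom $h$ envies finishes with the bundle $A_j$.

*Proof.* Call an agent *served* once she has received one of the remaining goods. We claim that every unserved agent $j$ still holds $A_j$. As long as this is true, condition 2 and Observation 1(1) imply that no served agent envies an unserved one. An envy cycle therefore consists entirely of served agents or entirely of unserved agents. Condition 1 excludes the latter, so every move preserves the claim.

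Just before any remaining good is allocated, at most $q-1$ agents have been served. So one of the agents in condition 3 is unserved, and she still envies $h$ if $h$ is unserved. Hence $h$ is never served. It follows that no agent whom $h$ envies in $A$ is ever served. ∎

**Lemma 8.** Fix a randomization of ECE and a finite distribution over ordered instances. Suppose that each instance has fewer than $3n$ goods, all values in $[1/2,4]$, and $K$ victims, each with proportional share at least $3-O(\delta)$. Suppose also that with probability $1-O(\delta)$, at least $p$ victims finish with value at most $2+O(\delta)$.

Then on some instance, some victim's expected value is at most $2/3+O(\delta)$ times her proportional share.

*Proof.* In every outcome, some agent has at most two goods. By Observation 1(2), she values every bundle at most 12. So every bundle has at most 24 goods, and is worth at most 96 to anyone.

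The expected average value of the victims is therefore at most $2+O(\delta)+96(\ell/K+O(\delta))=2+O(\delta)$. Some victim in some instance does no better than this average. ∎

### 4.2 Eager Two-Phase-Online Randomizations

Let $b=n-K$. Choose the set of victims uniformly among all sets of $K$ agents. Table 2 lists the goods in order. As in the example of [10], the agents have almost identical valuations, and the first $n$ goods reveal nothing about their types.

**Table 2.** Hard instance for eager two-phase-online randomizations.

| Goods | big | medium | small | bait | filler |
|---|---|---|---|---|---|
| Number | $b$ | $\ell$ | $p$ | $p$ | $\ell+b$ |
| Value to victims | $2+4\varepsilon$ | $1+5\varepsilon$ | $1+3\varepsilon$ | $1+3\varepsilon$ | $1$ |
| Value to others | $2+4\varepsilon$ | $1+5\varepsilon$ | $1+3\varepsilon$ | $1$ | $1$ |

The instance is ordered and has $2n$ goods. Every proportional share is at least $3-K/n$.

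A *trap* consists of a small good and a bait good. It is worth $2+6\varepsilon$ to victims and $2+3\varepsilon$ to the others. A *medium pair* consists of a medium good and a filler. It is worth $2+5\varepsilon$ to everyone.

**Lemma 9.** If an eager execution initially gives a medium good to some victim $h$, then $p$ victims finish with value $2+6\varepsilon$.

*Proof.* The first $n$ goods form singletons. The holder of a small singleton envies every bundle that is not a small singleton. So the bait goods go to the small singletons and form $p$ traps.

During this period, a medium singleton is envied only by holders of small singletons, and nobody envies them. So the holder of a medium singleton is never on a cycle, and $h$ keeps her good.

Since the execution is eager, there is no envy cycle when the first filler is allocated. At most $\ell$ victims hold medium singletons, so at least $p$ victims hold traps or big singletons. If a non-victim held a trap, some victim would hold a big singleton, and these two agents would envy each other. Hence all traps are held by victims.

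The holder of a medium singleton now envies every bundle that is not a medium singleton. So the first $\ell$ fillers form medium pairs. No cycle appears while this happens: trap holders envy nobody, and every envy edge points to the right in the list

> medium singletons, big singletons, medium pairs, traps.

Now $b$ fillers remain. Agent $h$ holds a medium pair and envies every trap. She is envied by the $b$ holders of big singletons. With one more filler, any agent would have value above 3, which exceeds her value for every current bundle. By Lemma 7, the traps are final bundles. ∎

**Theorem 10.** If an eager two-phase-online randomization of ECE is ex-ante $\alpha$-PROP on all ordered instances with $n$ agents, then $\alpha\le2/3+O(n^{-1/4})$.

*Proof.* The values of the first $n$ goods do not depend on the set of victims. So this set is independent of the set of $\ell$ agents who receive medium goods. The two sets are disjoint with probability at most $(1-K/n)^\ell=O(\delta)$. Now apply Lemmas 9 and 8. ∎

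### 4.3 Online Randomizations

We now allow cycles to be postponed. This time the victims are a fixed set of $K$ agents, and we hide the position of the guard.

Let $b=n-p$, and let $J$ be a uniformly random subset of $\{2,\dots,b\}$ of size $K$. Write $[d\in J]$ for the indicator of $d\in J$. Table 3 lists the goods in order.

**Table 3.** Hard instance for online randomizations.

| Goods | Value to victims | Value to others |
|---|---|---|
| $g_d$, for $d=b,b-1,\dots,1$ | $1+2\varepsilon d$ | $3+2\varepsilon d$ |
| $2p$ small goods | $1$ | same |
| $g'_d$, for $d=1,2,\dots,b$ | $1-2\varepsilon(d+1)+\varepsilon[d\in J]$ | same |
| $b-K$ fillers | $1-2\varepsilon(b+1)$ | same |

The instance is ordered and has $3n-p-K$ goods. All values lie in $[1/2,4]$, and every proportional share is at least $3-O(\delta)$.

A *trap* now consists of two small goods, and is worth 2 to everyone. Let $P_d=\{g_d,g'_d\}$. This bundle is worth $2-2\varepsilon+\varepsilon[d\in J]$ to victims, and 2 more than that to the others.

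**Lemma 11.** In every execution, just before $g'_1$ is allocated, $p$ victims hold traps and the other $\ell$ victims hold singletons $\{g_d\}$. Let $D$ be the set of indices of these $\ell$ singletons. If $D\cap J\ne\emptyset$, then $p$ victims finish with value 2.

*Proof.* The first $n$ goods form singletons. The holder of a small singleton envies every bundle that is not a small singleton. So the next $p$ goods form $p$ traps.

Consider the moment when $g'_1$ is allocated. Since $K>p$, some victim holds a singleton, and she envies every trap. The bundle receiving $g'_1$ is thus an unenvied singleton. A non-victim holding a trap would envy every singleton. Hence all traps are held by victims, which proves the first claim.

We next show by induction that $g'_d$ is added to $\{g_d\}$ for each $d$, and that no cycle appears meanwhile. Suppose that $P_1,\dots,P_{d-1}$ have been formed. Trap holders envy nobody, and every envy edge points to the right in the list

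> $\{g_d\},\dots,\{g_b\}$, the pairs $P_e$ with $e\notin J$, the pairs $P_e$ with $e\in J$, traps.

So there is no cycle. The $\ell$ victims without traps envy every trap, and the holder of $\{g_d\}$ envies every other bundle that is not a trap. Thus $g'_d$ must go to $\{g_d\}$. The same list shows that there is no cycle once $P_b$ is formed.

Now $b-K$ fillers remain. If $d\in D\cap J$, then the holder of $P_d$ is a victim who envies every trap. She is envied by the $b-K$ holders of the pairs $P_e$ with $e\notin J$. No agent values another bundle more than $2\varepsilon$ above her own, and each filler is worth at least $1/2$. By Lemma 7, the traps are final bundles. ∎

**Theorem 12.** If an online randomization of ECE, eager or not, is ex-ante $\alpha$-PROP on all ordered instances with $n$ agents, then $\alpha\le2/3+O(n^{-1/4})$.

*Proof.* Since $1\notin J$, the values of the goods up to and including $g'_1$ do not depend on $J$. So $D$ and $J$ are independent. As $|D\setminus\{1\}|\ge\ell-1$, they are disjoint with probability at most $(1-K/n)^{\ell-1}=O(\delta)$. Now apply Lemmas 11 and 8. ∎

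## 5 Hard Input for Every Randomization

An algorithm that sees the whole instance could try to keep the victims out of the guard positions. We now give an instance on which no choice helps.

Let $n\ge3$ and $H\ge1000$. Agent 1 has valuation $v$, and all other agents have valuation $w$. There are three groups of goods, in this order.

- There are $n-3$ *outer* goods, each with $w=5H-190$ and $v=H$.
- There are 15 *core* goods $c_1,\dots,c_{15}$, divided into five rounds of three. A good in round $r$ with *offset* $(x,y)$ has $w=H-10r+x$ and $v=H-10r+y$. Table 4 gives the offsets.
- There are $5n-14$ *tail* goods, each with $w=10$ and $v=H-50$.

**Table 4.** Offsets of the core goods.

| Round $r$ | $c_{3r-2}$ | $c_{3r-1}$ | $c_{3r}$ |
|---|---|---|---|
| 1 | $(4,5)$ | $(2,1)$ | $(0,0)$ |
| 2 | $(0,2)$ | $(0,0)$ | $(0,0)$ |
| 3 | $(3,0)$ | $(0,0)$ | $(0,0)$ |
| 4 | $(3,5)$ | $(0,3)$ | $(0,0)$ |
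| 5 | $(3,8)$ | $(3,8)$ | $(0,0)$ |

The instance is ordered. It has $6n-2$ goods, and agent 1 values each of them between $H-50$ and $H$. For $n=3$, there are no outer goods and there is one tail good.

The first $n$ goods form singletons. We call the bundles containing $c_1,c_2,c_3$ the *core bundles*, and the rest *outer bundles*. The offset of a core bundle is the sum of the offsets of its core goods.

**Lemma 13.** Every resolved cycle contains agent 1. It gives her a bundle with strictly larger $v$-value and strictly smaller $w$-value than her current one.

*Proof.* Along each envy edge leaving an agent other than 1, the $w$-value of the bundle strictly increases. So every cycle contains agent 1. Following the cycle from her successor back to her shows that her successor's bundle has smaller $w$-value than hers. ∎

**Lemma 14.** In every execution, all core goods go to core bundles, and each core bundle gets one good from each round. The core bundle $L$ that receives $c_{15}$ has an offset with $x\le5$ and $y\le8$. The other two have $6\le x\le8$ and $y\ge9$. Once $c_{15}$ has been allocated, agent 1 holds one of these two.

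*Proof.* Since $H\ge1000$, the following hold while the core goods are being allocated.

- Every agent strictly prefers a core bundle with more goods to one with fewer.
- Under $w$, an outer good is strictly better than any core bundle with at most four goods.
- Under $v$, an outer good is strictly worse than any core bundle with at least two goods.

We claim inductively that each of $c_4,\dots,c_{14}$ goes to a core bundle of minimum size. Just before such a good is allocated, at least two core bundles have at most four goods. One of them is held by an agent other than 1, who envies all outer bundles. Moreover, the holder of a smallest core bundle envies all larger core bundles. This proves the claim. We deal with $c_{15}$ below.

Core bundles of equal size therefore contain goods from the same rounds. Agent 1 compares them by $y$, and the others compare them by $x$. By Lemma 13, once agent 1 holds at least two core goods, a cycle can only move her to a core bundle of the same size with smaller $x$ and larger $y$. We call this a *trade*.

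*Round 2.* All agents strictly prefer $c_1$ to $c_2$ and $c_2$ to $c_3$. So the core bundles become
$$P=\{c_3,c_4\},\qquad Q=\{c_2,c_5\},\qquad R=\{c_1,c_6\},$$
with offsets $(0,2)$, $(2,1)$ and $(4,5)$, respectively.

*Round 3.* Consider the moment when $c_7$ is allocated. Some core bundle must be unenvied. If agent 1 held an outer good, she would envy all three. If she held $Q$, she would envy $P$ and $R$, and the holder of $P$ would envy $Q$. So she holds $P$ or $R$, and she cannot trade either of them.

If she holds $R$, the goods go to $P,Q,R$ in that order, because $w(P)<w(Q)<w(R)$. If she holds $P$, then both she and the holder of $Q$ envy $R$, so $R$ gets the last good of the round. This leaves the three cases in the middle column of Table 5.

**Table 5.** Offsets of the bundles that grow from $P,Q,R$, in that order. Agent 1's bundle is in bold.

| Case | After round 3 | After round 4 |
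|---|---|---|
| She holds $R$ | $(3,2),\ (2,1),\ \mathbf{(4,5)}$ | $(3,5),\ (5,6),\ \mathbf{(4,5)}$ |
| She holds $P$, and $P$ gets $c_7$ | $\mathbf{(3,2)},\ (2,1),\ (4,5)$ | $\mathbf{(3,5)},\ (5,6),\ (4,5)$ |
| She holds $P$, and $Q$ gets $c_7$ | $\mathbf{(0,2)},\ (5,1),\ (4,5)$ | $\mathbf{(3,7)},\ (5,1),\ (4,8)$ |

In each entry of the table, no bundle has both smaller $x$ and larger $y$ than the bold one. So agent 1 cannot trade while she holds three or four goods.

*Round 4.* In the first two cases, all agents strictly rank $(2,1)$ below $(3,2)$, and $(3,2)$ below $(4,5)$. The bundles receive their goods in that order.

In the third case, agent 1 envies $(4,5)$, whose holder envies $(5,1)$. So the order is $(0,2),(4,5),(5,1)$. This gives the last column of Table 5.

*Round 5.* In each case, agent 1 envies another core bundle, namely $(5,6)$ or $(4,8)$. That bundle cannot get its fifth good before she gets hers. So she receives $c_{13}$ or $c_{14}$.

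The last core bundle with four goods is therefore held by another agent. That agent envies all other bundles, so she receives $c_{15}$.

All offsets after round 4 satisfy $3\le x\le5$ and $1\le y\le8$. Adding $(0,0)$ for $L$ and $(3,8)$ for the other two gives the stated bounds. Agent 1 cannot trade for $L$, since its $y$ is smaller than hers. ∎

**Lemma 15.** In every execution, agent 1 finishes with exactly five goods.

*Proof.* Let $W=5H-150$. A bundle of five core goods, one from each round, with offset $(x,y)$ has $w=W+x$ and $v=W+y$. Call the two core bundles other than $L$ *high*. They have $W+6\le w\le W+8$ and $v\ge W+9$.

Call a bundle *low* if it is $L$ with no tail good, or an outer bundle with at most four tail goods. An outer bundle with $s$ tail goods has $w=W-40+10s$ and $v=H+s(H-50)$. So every low bundle has $w\le W+5$ and $v\le W+8$. A bundle that stops being low has $w\ge W+10$.

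Agent 1 starts this phase with a high bundle. By Lemma 13, she cannot move to a low bundle, whose $v$-value is too small. She also cannot move to a formerly low bundle, whose $w$-value is too large.

Every low bundle is thus held by another agent, who envies all bundles that are not low. So tail goods go to low bundles for as long as a low bundle exists. The low bundles absorb $5(n-3)+1=5n-14$ goods before they all stop being low, and this is the whole tail. Agent 1 therefore finishes with a high bundle, which has five goods. ∎

**Theorem 16.** For every $n\ge3$ and every $\alpha>\frac{5n}{6n-2}$, there is an ordered instance with $n$ agents on which every execution of ECE gives agent 1 less than $\alpha\,\mathrm{PROP}_1$. In particular, no randomization of ECE is ex-ante $\alpha$-PROP.

*Proof.* By Lemma 15, agent 1 gets value at most $5H$. Her proportional share is at least $(6n-2)(H-50)/n$. Take $H$ sufficiently large. ∎

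Executions are also defined on instances that are not ordered. The two-agent algorithm of [10] is ex-ante PROP for any prescribed order of the goods. With a third agent, nothing of this guarantee survives.

**Corollary 17.** For every $n\ge3$ and every $\alpha>0$, there is an instance with $n$ agents, whose goods come in a prescribed order that is not decreasing, on which every execution gives agent 1 less than $\alpha\,\mathrm{PROP}_1$.

*Proof.* Replace the tail by a single good worth $C>5H$ to everyone. Lemmas 13 and 14 still hold. As before, agent 1 holds a high bundle when this good is allocated, and the holder of $L$ envies her. So she does not receive the good. By Lemma 13, she cannot obtain it through a cycle either. Her value is at most $5H$, while $\mathrm{PROP}_1\ge C/n$. Take $C$ sufficiently large. ∎

It matters here that the order is prescribed. If ECE may choose the order, it can produce any round-robin allocation [7, Lemma 3.4], and round robin with a random order of agents is ex-ante PROP [1]. However, the guarantees of Lemma 2(1) rely on the decreasing order.

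## 6 Conclusion

On ordered instances, ECE can be randomized to be exactly ex-ante proportional if and only if there are two agents. For large $n$, the best factor tends to $2/3$, both for eager two-phase-online randomizations and for online ones. For three agents, Epistemic EFX and ex-ante PROP are compatible [3], so the obstacle in Theorem 16 lies in the algorithm rather than in these fairness notions.

We have not determined the best factor for unrestricted randomizations. It lies between $\frac{2n-1}{3n-2}$ and $\frac{5n}{6n-2}$, and the same gap remains for two-phase-online randomizations that are not eager. By Theorem 12, any algorithm that asymptotically beats $2/3$ must look at goods that it has not yet reached.
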